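# Accurate Sketches Can Forget: A $T^k$ Law for SketchOGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continual learning with a fixed memory budget requires compressing the past. SketchOGD does so by protecting a sketched subspace of old gradients, and its guarantees bound how well that subspace reconstructs them. This paper determines how much such a guarantee can say about forgetting. We study a linearized model with fixed positive regularization, trained on $T$ single-example tasks that have bounded gradients and a common exact solution. Here, forgetting is at most $4$ with no memory and is zero with full memory. We prove that every rank-$k$ memory whose expected reconstruction error is within a constant factor of the best rank-$k$ error can forget on the order of $T^k/\log^{k+1}T$, even as that error tends to zero. For the three SketchOGD variants we obtain exponents $k-2$, $k$ and, with equal sketch widths, $2k$. A determinant inequality shows that these exponents are sharp on nearly low-rank sequences. We also construct a constant-factor accurate rank-$k$ sketch that, with probability $0.9$, forgets only $O(T^k)$ on any given sequence. The optimal exponent among such memories is therefore exactly $k$: it grows with the memory.

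## I. Introduction

A learner that remembers more about old tasks is expected to forget less. Orthogonal gradient descent (OGD) [2] supports this expectation at one extreme. It stores all past model gradients and moves only orthogonally to them, so a linear model never changes an old prediction.

Since that storage is impractical, Min, Wright, Bernstein and Azizan [1] proposed SketchOGD, which protects only the range of a small sketch. They bound the reconstruction error of three sketches and derive a formula for forgetting under regularized training. They observe that the error controls one factor in this formula, which suggests that an accurate sketch leads to little forgetting. It is natural to try to turn this suggestion into a theorem, or to improve the algorithm with a more accurate sketch.

We show that both plans meet a polynomial barrier whose degree is the size of the memory. Regularized training leaves a residual on each task. An accurate memory freezes that residual, and later tasks compensate for it in an unprotected direction. The memory can then be made to freeze the compensation too. Each protected direction allows one more round of amplification.

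In the setting of Section II, our contributions are as follows:

- **§ III** We construct task sequences, fixed before the sketch is drawn, that carry out this amplification while staying nearly low-rank.
- **§ IV** We derive lower bounds for all three SketchOGD variants and for every constant-factor accurate rank-$k$ memory, including the exact truncated SVD.
- **§ V** We match the exponents, both for SketchOGD on nearly low-rank sequences and for a new sketch on all sequences. We also show that sketching the labels removes the divergence.

### A. Related Work

*Continual learning.* Bennani et al. [3] and Doan et al. [4] analyze regularized OGD and its PCA variant in the linearized regime. The forgetting formulas of [4] and [1] are the closest results to ours. Both contain the residuals of later tasks, which depend on the trajectory and are left uncontrolled. We show that these residuals can dominate.

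When every task is fitted exactly, full-memory OGD retains a solution of all past tasks [5]. Without memory, realizable linear tasks give bounded iterates, and rates are known for special orderings [6], [7]. Schliserman et al. [8] obtain catastrophic forgetting from a nonlinear parameterization, whereas our model is linear. The lower bounds of [9], [10] count the bits needed to keep old losses small. Ours concerns instability that the memory itself causes. We know of no earlier bound in which the forgetting of a fixed-rank memory diverges with an exponent set by its rank.

*Matrix approximation.* The sketches in [1] come from [11], [12], and Epperly and Webber [13] give sharp error bounds for the basic one. Frequent Directions [14] is a deterministic alternative. Our new sketch applies Ting's unbiased merging rule [15] to eigenvalues. A deterministic merging rule for matrices appears in [16], and unbiased rank reduction is studied in [17], [18]. Our contribution there is the joint accuracy and stability guarantee.

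## II. Background

### A. Tasks and Forgetting

We use the linearized model of [1] with one example $(x_t,y_t)$ per task:
$$f(x_t,w)=f(x_t,w_0)+g_t^\top(w-w_0),\qquad g_t\in\mathbb R^p .$$
Throughout, a *task sequence* is fixed in advance, satisfies $\|g_t\|\le1$, and has a common solution $w^\star$. That is, $f(x_t,w^\star)=y_t$ for all $t$, with $\|w_0-w^\star\|\le1$. Write
$$e_t=w_t-w^\star,\qquad G_t=[g_1,\dots,g_t],\qquad A_t=G_tG_t^\top .$$

A *memory* maps the first $t$ tasks and a random seed to a matrix $B_t$ with orthonormal columns. It has *rank $k$* if $B_t$ always has at most $k$ columns. Put $P_t=B_tB_t^\top$ and $R_t=I-P_t$, with $R_0=I$.

On task $t$, the learner minimizes $(f(x_t,w)-y_t)^2+\lambda\|w-w_{t-1}\|^2$ over $w\in w_{t-1}+\operatorname{range}R_{t-1}$, where $\lambda>0$. This is the limit point of SketchOGD found in [1]. With $q_t=\|R_{t-1}g_t\|^2$, it reads
$$e_t=e_{t-1}-\psi(q_t)\,(g_t^\top e_{t-1})\,R_{t-1}g_t,\qquad \psi(q)=\frac1{\lambda+q}.\tag{1}$$
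As in [1], the forgetting of task $s$ is
$$CF_{s\to T}=\big(g_s^\top(e_T-e_s)\big)^2,\qquad\text{and we set}\quad F_T=\max_{s\le T}CF_{s\to T}.$$
With no memory, (1) does not increase $\|e_t\|$, so $F_T\le4$. With full memory, $F_T=0$.

### B. Sketches and Their Accuracy

The reconstruction error of [1] is $\mathcal E_t=\|R_tG_t\|_F^2$. Let $\tau_\gamma(G)=\sum_{i>\gamma}\sigma_i(G)^2$ be the smallest error attainable with $\gamma$ directions.

**Definition II.1 (Accuracy).** For $C\ge1$, a memory is *$(C,\gamma)$-accurate* if $\mathbb E\,\mathcal E_t\le C\,\tau_\gamma(G_t)$ for every task sequence and every $t$.

The three methods of [1] use independent standard Gaussian matrices $\Omega$, with $k$ columns, and $\Psi$, with $l\ge k$ rows. The table lists their protected subspaces and the values of $\gamma$ that we call *admissible*.

| Method | $\operatorname{range}B_t$ | Admissible $\gamma\ge1$ |
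|---|---|---|
| 1 | $\operatorname{range}(G_t\Omega)$ | $\gamma\le k-2$ |
| 2 | $\operatorname{range}(A_t\Omega)$ | $\gamma\le k$ |
| 3 | $\operatorname{range}[Q\ X^\top]$, where $Q=\operatorname{orth}(A_t\Omega)$ and $X=(\Psi Q)^\dagger\Psi A_t$ | $\gamma\le k$, or $\gamma\le2k$ if $l=k$ |

Set $k'=k$ for Methods 1 and 2, and $k'=k+l$ for Method 3. All proofs not given in the text are in the appendix.

**Lemma II.2 (Properties of the Gaussian sketches).** *For each of the three methods:*

*(a) The method is $(3\gamma,\gamma)$-accurate for every admissible $\gamma$.*

*(b) If $A_t$ has $m\ge2k'+2$ eigenvalues that are at least $\mu>0$, then*
$$\mathbb EP_t\preceq\sqrt{\frac{k'}{m-k'-2}}\;\frac{A_t}{\mu}.$$

## III. A Hard Task Sequence

Suppose that a direction $u_1$ is protected while the error along it is $a\ne0$. Present $M$ tasks with gradient $\frac12(u_1+\delta u_2)$, where $u_2$ is unprotected and $M\delta^2=\mu\ll\lambda$. The learner can respond only along $u_2$, and it moves by about $\sqrt{\mu M}\,|a|/(4\lambda)$. The reconstruction error grows by only $\mu/4$.

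Next present tasks parallel to $u_2$. An accurate memory must protect $u_2$ almost at once, before the new error has been trained away. We can then repeat the procedure with $u_3$.

The formal construction must also handle memories that protect directions only approximately. Fix integers $\gamma\ge1$ and $d$ with $\gamma<d\le p$, and a number $\kappa\ge d$. Set
$$\zeta=\frac1{100\gamma},\qquad \eta=\zeta^2,\qquad D=\frac{2^{13}\gamma\kappa^3}{\eta^3},\qquad L=\log_2\frac{4T}\lambda,$$
and assume
$$0<\lambda\le1,\qquad T\ge DL,\qquad 0<\varepsilon\le\frac\lambda{DL}.\tag{2}$$
Finally, put
$$\mu=\frac\varepsilon\kappa,\qquad n=\Big\lfloor\frac T{3\gamma}\Big\rfloor,\qquad M=\Big\lfloor\frac{\eta^2n}{2\kappa}\Big\rfloor,\qquad\delta=\sqrt{\mu/M}.$$

**Definition III.1 (Cascade).** Take orthonormal vectors $u_1,\dots,u_d$, masses $\mu_2,\dots,\mu_d\in[\mu,1]$, and lengths $M_1,\dots,M_\gamma\in\{1,\dots,M\}$. Let $e_0=u_1$.

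The sequence begins with the *seed* tasks $\sqrt{\mu_i}\,u_i$ for $2\le i\le d$, with $i=\gamma+1$ first. Round $j=1,\dots,\gamma$ then has two blocks:

1. *Lock.* There are $n$ tasks $\sqrt{\chi_s}\,u_j$, $0\le s<n$, where $\chi_0=\lambda/4$ and $\chi_s=\min\{1,\chi_0+\dots+\chi_{s-1}\}$.
2. *Drive.* There are $M_j$ tasks $\frac12(u_j+\delta u_{j+1})$.

This uses at most $T$ tasks. Zero gradients, which do not move the weights, fill the remaining positions.

**Proposition III.2 (Amplification).** *Assume (2), and fix a memory and the masses. Suppose that for every choice of lengths:*

*(i) $\mathbb E\,\mathcal E_t\le\varepsilon$ for all $t$;*

*(ii) every projector $P$ used during drive $j$ satisfies $\mathbb E\|Pu_{j+1}\|^2\le\eta$.*

*Then there is a fixed choice of lengths for which, with probability at least $0.9$,*
$$CF_{1\to T}\ge\varepsilon\left(\frac{\varepsilon T}{D\lambda^2}\right)^{\gamma}.\tag{3}$$

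**Remark III.3.** The proof uses only the bounds
$$\lambda^{-1}(1-q/\lambda)\le\psi(q)\le\lambda^{-1}\qquad(0\le q\le1).\tag{4}$$
Consider instead $J$ projected gradient steps of size $h\le1$ on the unregularized loss $\frac12(f(x_t,w)-y_t)^2$. They give (1) with $\psi(q)=h\sum_{i<J}(1-hq)^i$, which satisfies (4) with $\lambda=1/(hJ)$. Our lower bounds therefore also hold for a finite training budget with $hJ\ge1$.

## IV. Lower Bounds on Forgetting

### A. The Three SketchOGD Variants

A Gaussian sketch rarely protects one weak direction among many equally weak ones. A flat set of seeds therefore gives condition (ii).

**Theorem IV.1 (Forgetting of SketchOGD).** *Fix one of Methods 1–3 and an admissible $\gamma$. There are $d$ and $D$, bounded by fixed polynomials in $k'$, with the following property. If $p\ge d$ and (2) holds, then some sequence of $T$ tasks satisfies*
$$\tau_\gamma(G_T)\le\frac\varepsilon{3\gamma},\qquad\max_t\mathbb E\,\mathcal E_t\le\varepsilon,$$
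*and yet (3) holds with probability at least $0.9$.*

**Remark IV.2.** For fixed sketch widths and fixed $\lambda$, the choice $\varepsilon=\lambda/(DL)$ gives forgetting $\Omega(T^\gamma/\log^{\gamma+1}T)$. Even an error of $\varepsilon=T^{-a}$ permits divergence whenever $0<a<\gamma/(\gamma+1)$. On the same sequences, a learner with no memory has $F_T\le4$.

### B. Every Accurate Memory

A different memory might deliberately protect the direction being driven. Geometrically increasing seed masses prevent this, because accuracy then forces all $k$ slots to be used elsewhere.

**Theorem IV.3 (Forgetting of any accurate memory).** *For every $k\ge1$ and $C\ge1$ there is $D=(2Ck)^{O(k)}$ with the following property. Suppose that $p>k$ and (2) holds. For every $(C,k)$-accurate rank-$k$ memory, some sequence of $T$ tasks has $\max_t\mathbb E\,\mathcal E_t\le\varepsilon$ and, with probability at least $0.9$,*
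$$CF_{1\to T}\ge\varepsilon\left(\frac{\varepsilon T}{D\lambda^2}\right)^{k}.$$

**Remark IV.4.** The memory may inspect all past gradients and labels and use unlimited computation. In particular, the theorem covers the exact top-$k$ singular subspace, which is optimal for the metric of [1].

## V. Matching Upper Bounds

### A. What a Small Reconstruction Error Guarantees

The next bound uses the determinant potential familiar from online regression [19]. That potential normally accompanies a preconditioned update. We show that it also controls an orthogonal projection, provided the projection is accurate.

**Theorem V.1 (Determinant bound).** *For any memory and any task sequence, let*
$$\rho_t=g_t^\top(\lambda I+A_{t-1})^{-1}g_t,\qquad c_t=\max\Big\{1,\frac{\lambda+\mathcal E_{t-1}}{2\lambda}\Big\}.$$
*Then, for every value of the seed,*
$$F_T\le4\lambda\prod_{t\le T}(1+c_t\rho_t).$$
*In particular, if $\mathcal E_t\le\lambda$ for all $t<T$, then $F_T\le4\lambda\det(I+A_T/\lambda)$.*

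**Corollary V.2 (Sharpness for SketchOGD).** *Take the method and parameters of Theorem IV.1. On every task sequence with $\tau_\gamma(G_T)\le\varepsilon/(3\gamma)$, with probability at least $0.9$,*
$$F_T\le5\lambda\Big(1+\frac T{\gamma\lambda}\Big)^\gamma .$$

**Remark V.3.** Take $\varepsilon=\lambda/(DL)$. The worst case over this class of sequences is then $\lambda(T/\lambda)^\gamma$, up to a factor $(DL)^{O(\gamma)}$. The powers of both $T$ and $\lambda$ are exact.

### B. A Sketch with the Optimal Exponent

When the tail $\tau_k$ is large, accuracy alone does not give a polynomial bound.

**Remark V.4 (Frequent Directions can forget exponentially).** Rank-one Frequent Directions adds $gg^\top$ to its state $N$, subtracts the second eigenvalue from the top two eigenvalues, and protects $\operatorname{range}N$. It is $(2,1)$-accurate [14].

Let $\lambda\le1$. Fix a unit vector $z\in\mathbb R^3$, and suppose that $N=0$ and $0\ne e\perp z$. Complete $u=e/\|e\|$ and $z$ to an orthonormal basis with $v$. Present $\frac{\sqrt\lambda}{10}u$, then $\frac12(u+v)$, and then $\sqrt\nu\,z$, where $\nu\le1$ is the current top eigenvalue of $N$.

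By (1), the first two tasks multiply $\|e\|^2$ by $(1+(4\lambda+1)^{-2})/1.01^2>1.01$. The third leaves $e$ unchanged and resets $N$ to zero. Repeating this cycle makes $e$ grow exponentially in $z^\perp$. The first two gradients span that plane, so $F_T$ grows exponentially as well.

The following rule preserves the mass that Frequent Directions discards. It runs online, and in factored form it stores $O(pk)$ numbers.

> **Sketching Method M (Merge the two weakest directions).**
>
> `InitializeSketch()`: Set $N=0$.
>
> `UpdateSketch(g)`: Diagonalize $S=N+gg^\top=\sum_{i=1}^{k+1}\beta_iv_iv_i^\top$, with $\beta_1\ge\dots\ge\beta_{k+1}\ge0$. If $\beta_{k+1}=0$, set $N=S$. Otherwise draw $v$ from $\{v_k,v_{k+1}\}$ with probabilities proportional to $\beta_k,\beta_{k+1}$, and set
> $$N=\sum_{i<k}\beta_iv_iv_i^\top+(\beta_k+\beta_{k+1})\,vv^\top .$$
>
> `ExtractBasisFromSketch()`: Return $\operatorname{orth}N$.

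**Theorem V.5 (Accuracy and stability of Method M).** *Let $p>k$. Method M is a $(600k^2,k)$-accurate rank-$k$ memory. On every task sequence, with probability at least $0.9$,*
$$F_T\le40\Big(1+\frac T{k\lambda}\Big)^k .$$

Combining this with Theorem IV.3 at $\varepsilon=\lambda/(DL)$ gives our main conclusion.

**Corollary V.6 (The $T^k$ law).** *Fix $p>k\ge1$, $\lambda\in(0,1]$ and $C\ge600k^2$. There are constants $c,c'>0$, depending only on $k,\lambda,C$, such that for all large $T$,*
$$\frac{c\,T^k}{\log^{k+1}T}\ \le\ \inf_{\text{memory}}\ \sup_{\text{tasks}}\ \operatorname{median}(F_T)\ \le\ c'\,T^k .$$
*The infimum is over all $(C,k)$-accurate rank-$k$ memories used with update (1).*

### C. Sketching the Labels

An accurate memory can avoid the barrier if the weight update is changed. Each of Methods 1–3 maintains a matrix $Z_t=\sum_{s\le t}g_s\omega_s^\top$ whose range contains $\operatorname{range}B_t$. The coefficient $\omega_s\in\mathbb R^{k'}$ is known at time $s$. For Method 3, $Z_t=A_t[\Omega\ \Psi^\top]$.

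Store the $k'$ additional numbers
$$b_t=\sum_{s\le t}\big(y_s-f(x_s,w_0)\big)\omega_s=Z_t^\top(w^\star-w_0).$$
After each sketch update, perform a sketch-and-project step in the sense of [20]:
$$w_t\leftarrow w_0+R_t(w_t-w_0)+P_t(Z_t^\top)^\dagger b_t.\tag{5}$$

**Proposition V.7 (Corrected SketchOGD).** *With correction (5), on every task sequence, $\|e_t\|\le1$ and $CF_{s\to T}\le2\mathcal E_s+2\mathcal E_T$.*

## VI. Discussion

Our results are consistent with the forgetting identity in [1]. The factor that the reconstruction error controls is small on our sequences, but the residuals that multiply it grow. A gradient sketch records which predictions to hold fixed without recording their correct values. Correction (5) supplies those values.

The lower bounds are worst-case and asymptotic. Their constants are very large, and we make no claim that the benchmarks of [1] show this behavior. The upper bounds assume a linearized model, noiseless labels and single-example tasks.

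*Future work.* The logarithmic gap in Corollary V.6 remains. For the Gaussian sketches, our polynomial upper bound requires a small tail, and their unrestricted worst case may be larger. Also, Theorem IV.3 compares a rank-$k$ memory with the best rank-$k$ approximation. A memory designed to compete with a lower rank might use its spare directions for stability.

## VII. Conclusion

We determined the forgetting exponent of regularized projected training with a constant-factor accurate rank-$k$ memory. On bounded, jointly realizable, single-example linear tasks, the best possible worst-case growth is $T^k$ up to logarithms. A more accurate sketch cannot remove this divergence, while a small sketch of the labels can.

## Appendix: Proofs

### A. Proof of Lemma II.2

Work in an eigenbasis of $A=A_t$, with eigenvalues $a_1\ge a_2\ge\cdots$, and write $\tau=\tau_\gamma(G_t)$.

**(a)** For Method 1 and $\gamma\le k-2$, the bound in [1], taken from [11, Theorem 10.5], is
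$$\mathbb E\,\mathcal E_t\le\Big(1+\frac\gamma{k-\gamma-1}\Big)\tau\le3\gamma\tau .$$

For Method 2, let $\omega_j^\top$ be the rows of $\Omega$. Fix $i\le\gamma$ with $a_i>0$. Since $\gamma\le k$, we can choose a unit vector $v$ orthogonal to all $\omega_j$ with $j\le\gamma$ and $j\ne i$, depending only on those rows.

The $i$th coordinate of $A\Omega v$ is $a_i\xi$, with $\xi$ standard normal. Its other coordinates up to $\gamma$ vanish. The remaining coordinates have a norm $S$ that is independent of $\xi$ and satisfies $\mathbb ES^2=\sum_{j>\gamma}a_j^2\le\tau^2$. This vector is protected, and the density of $\xi$ is at most $(2\pi)^{-1/2}$. Hence
$$a_i\,\mathbb E(R_t)_{ii}\le a_i\,\mathbb E\frac{S^2}{S^2+a_i^2\xi^2}\le\sqrt{\pi/2}\;\mathbb ES\le2\tau .$$
Summing gives $\mathbb E\,\mathcal E_t\le(2\gamma+1)\tau$.

The subspace of Method 3 contains that of Method 2, which handles $\gamma\le k$. Now let $l=k$. If $\operatorname{rank}A\ge k$, then $\Psi Q$ is almost surely invertible, and the subspace equals $\operatorname{range}A[\Omega\ \Psi^\top]$. If $\operatorname{rank}A<k$, both spaces equal $\operatorname{range}A$. So Method 3 coincides with Method 2 at width $2k$.

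**(b)** In each case we may couple $P_t\preceq P'$, where $P'$ projects onto $\operatorname{range}(A^{s/2}\Omega')$ and $\Omega'$ is Gaussian with $k'$ columns. Here $s=1$ for Method 1 and $s=2$ otherwise. Flipping signs of rows shows that $\mathbb EP'$ is diagonal.

Let $\omega_j^\top$ now denote the rows of $\Omega'$. For a given $i$, let $W$ be the sum of $\omega_j\omega_j^\top$ over $m-1$ indices $j\ne i$ with $a_j\ge\mu$. Then
$$P'_{ii}\le(a_i/\mu)^s\,\omega_i^\top W^{-1}\omega_i .$$
The inverse Wishart mean gives $\mathbb E\,\omega_i^\top W^{-1}\omega_i=\theta:=k'/(m-k'-2)\le1$. Therefore
$$\mathbb EP'_{ii}\le\min\{1,\theta(a_i/\mu)^s\}\le\sqrt\theta\,a_i/\mu.\qquad\blacksquare$$

### B. Proof of Proposition III.2

By (2), $n\ge T/(6\gamma)\ge2^{10}\kappa^3L/\eta^3$. Consequently
$$n\ge2L,\qquad \max\Big\{\frac1\zeta,\frac{\eta^2n}{4\kappa}\Big\}\le M\le n,\qquad \mu\le\varepsilon L\le\eta\lambda .$$
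The cascade has at most $d+2\gamma n\le T$ nonzero gradients, each of norm at most one.

Draw $M_1,\dots,M_\gamma$ independently and uniformly, and independently of the memory's randomness. The seed tasks are orthogonal to $e_0=u_1$, so they do not move the weights. We analyze round $j$ for fixed $M_1,\dots,M_{j-1}$. All failure probabilities below are unconditional on the success of earlier rounds.

**The lock preserves the error.** Let $m_s=\chi_0+\dots+\chi_s$. This mass doubles until it reaches one and then grows by one per task. Hence $m_{n-1}\ge n-L\ge n/2$.

The first task has $q\le\lambda/4$. Task $s\ge1$ has $q\le\mathcal E\chi_s/m_{s-1}$, where $\mathcal E$ is the reconstruction error just before it. Since $y\le\log_2(1+y)$ on $[0,1]$,
$$\sum_{s\ge1}\frac{\chi_s}{m_{s-1}}\le\log_2\frac{m_{n-1}}{m_0}\le L .$$
By (i), the values of $q$ for $s\ge1$ have expected sum at most $\varepsilon L\le\eta\lambda$. Except with probability $4\eta$, the sum over the whole block is therefore at most $\lambda/2$.

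Each task multiplies $u_j^\top e$ by $1-q\psi(q)\ge1-q/\lambda$. On this event, the lock retains at least half of $|u_j^\top e|$.

**The drive is nearly linear.** Run the drive for all $M$ steps, and let $P^{(i)},R^{(i)},q_i$ refer to step $i$. Since the memory depends only on the past, the actual drive is the first $M_j$ steps of this run. The full run is independent of $M_j$.

The lock mass and (i) give
$$\mathbb E\|R^{(i)}u_j\|^2\le2\varepsilon/n\le\eta^2\delta^2,\qquad\text{and hence}\qquad\mathbb Eq_i\le\delta^2 .$$
Define
$$\bar q=\frac1\lambda\sum_{i\le M}q_i,\qquad Z=\bar q+\frac1M\sum_{i\le M}\Big(\|P^{(i)}u_{j+1}\|^2+\frac{\|R^{(i)}u_j\|}\delta\Big).$$
By (ii), $\mathbb EZ\le\mu/\lambda+2\eta\le3\eta$. Thus $Z\le\zeta$ except with probability $3\zeta$. Assume that $Z\le\zeta$.

Let $a=u_j^\top e$ at the start of the drive, and let $b_m=u_{j+1}^\top e$ after $m$ steps. The initial residual is $(a+\delta b_0)/2$, and step $i$ multiplies it by $1-q_i\psi(q_i)$. So (1) gives
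$$b_m=b_0-\sigma\sum_{i\le m}\theta_i(1+\xi_i),\qquad\sigma=\frac{\delta(a+\delta b_0)}{4\lambda},$$
where
$$\theta_i=\lambda\psi(q_i)\prod_{i'<i}\big(1-q_{i'}\psi(q_{i'})\big),\qquad \xi_i=\frac{u_{j+1}^\top R^{(i)}u_j}\delta-\|P^{(i)}u_{j+1}\|^2 .$$
By (4), $1-\bar q\le\theta_i\le1$. It follows that, for all $m\le M$,
$$|b_m-(b_0-m\sigma)|\le|\sigma|\Big(M\bar q+\sum_{i\le M}|\xi_i|\Big)\le\zeta M|\sigma|.\tag{6}$$

**A random length avoids cancellation.** Suppose $a\neq0$. We claim that all but a fraction $5\zeta$ of the values of $m$ satisfy
$$|b_m|\ge\frac{\zeta\sqrt{\mu M}}{8\lambda}\,|a|.\tag{7}$$

If $\delta|b_0|\le|a|/2$, then $|\sigma|\ge\delta|a|/(8\lambda)$. At most $4\zeta M+1\le5\zeta M$ integers $m$ satisfy $|b_0-m\sigma|\le2\zeta M|\sigma|$. For every other $m$, (6) gives $|b_m|\ge\zeta M|\sigma|$, which implies (7).

If $\delta|b_0|>|a|/2$, then $|\sigma|\le3\delta^2|b_0|/(4\lambda)$. By (6), $|b_m-b_0|\le(\mu/\lambda)|b_0|\le|b_0|/2$. Thus every $m$ satisfies
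$$|b_m|\ge\frac{|a|}{4\delta}=\frac{\sqrt{\mu M}}{4\mu}|a|,$$
which implies (7) because $\mu\le\lambda$.

**Combining the rounds.** Each round fails with probability at most $4\eta+3\zeta+5\zeta\le9\zeta$. All rounds therefore succeed with probability at least $0.9$.

In a successful round, the outgoing $(u_{j+1}^\top e)^2$ is at least the incoming $(u_j^\top e)^2$ multiplied by
$$\Lambda=\frac{\eta\mu M}{256\lambda^2}\ge\frac{\eta^3\varepsilon n}{2^{10}\kappa^2\lambda^2}\ge\frac{\kappa\varepsilon T}{D\lambda^2}.$$
In particular, $a\ne0$ in each round, by induction. Since $e_1=u_1$,
$$CF_{1\to T}=\mu_{\gamma+1}(u_{\gamma+1}^\top e_T)^2\ge\frac\varepsilon\kappa\Lambda^\gamma,$$
which implies (3). By averaging, some fixed choice of lengths has success probability at least $0.9$. $\blacksquare$

### C. Proof of Theorem IV.1

Take
$$d=k'+3+4k'/\eta^2,\qquad \kappa=3\gamma d,\qquad \mu_i=\mu\ \text{ for all } i.$$
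Since $\gamma\le k'$, both $d$ and $D$ are polynomially bounded in $k'$.

Projecting onto $u_1,\dots,u_\gamma$ shows that, at all times,
$$\tau_\gamma(G_t)\le(d-\gamma)\mu+M\delta^2/4\le d\mu=\varepsilon/(3\gamma).$$
Lemma II.2(a) now gives condition (i).

During drive $j$, the matrix $A_t$ has $d-1$ eigenvalues that are at least $\mu$, and $u_{j+1}^\top A_tu_{j+1}\le2\mu$. Lemma II.2(b) gives
$$\mathbb E\|P_tu_{j+1}\|^2\le2\sqrt{\frac{k'}{d-k'-3}}=\eta .$$
This is condition (ii), so Proposition III.2 applies. $\blacksquare$

### D. Proof of Theorem IV.3

Take
$$\gamma=k,\qquad d=k+1,\qquad K=2C/\eta,\qquad\kappa=2CK^k,\qquad\mu_i=\mu K^{i-2}.$$
Then $D=(2Ck)^{O(k)}$.

All gradients lie in the span of $u_1,\dots,u_{k+1}$, so $\tau_k(G_t)\le u_i^\top A_tu_i$ for each $i$. Taking $i=k+1$ gives $\mathbb E\,\mathcal E_t\le2C\mu_{k+1}\le\varepsilon$. This is condition (i).

During drive $j$, taking $i=j+1$ gives $\mathbb E\,\mathcal E_t\le2C\mu_{j+1}$. For each $i\ne j+1$, the earlier gradients parallel to $u_i$ have total squared norm at least $K\mu_{j+1}$. For $i>j+1$, the seed task provides this mass. For $i\le j$, the lock provides mass at least $n/2\ge1\ge K\mu_{j+1}$. Hence
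$$\sum_{i\ne j+1}\mathbb E\|R_tu_i\|^2\le\frac{\mathbb E\,\mathcal E_t}{K\mu_{j+1}}\le\eta .$$
Since $P_t$ has rank at most $k$, we have $\sum_{i\le k+1}\|P_tu_i\|^2\le k$. Equivalently,
$$\|P_tu_{j+1}\|^2\le\sum_{i\ne j+1}\|R_tu_i\|^2 .$$
Condition (ii) follows, and Proposition III.2 applies. $\blacksquare$

### E. Proofs of Theorem V.1 and Corollary V.2

With $r_t=g_t^\top e_t$, update (1) is equivalent to
$$e_{t-1}=e_t+\lambda^{-1}r_tR_{t-1}g_t.\tag{8}$$
Let $V_t=e_t^\top(\lambda I+A_t)e_t$. Fix $t$, drop it from $r_t,c_t,\rho_t$, and set
$$H=\lambda I+A_{t-1},\qquad x=H^{1/2}e_t,\qquad z=H^{-1/2}g_t,\qquad\Gamma=\lambda^{-1}H^{1/2}R_{t-1}H^{1/2}.$$
Then $z^\top x=r$, $\|z\|^2=\rho$ and $V_t=\|x\|^2+r^2$. By (8), $V_{t-1}=\|x+r\Gamma z\|^2$.

The matrix $\Gamma$ is positive semidefinite, and
$$\|\Gamma\|=\|R_{t-1}HR_{t-1}\|/\lambda\le1+\mathcal E_{t-1}/\lambda\le2c .$$
Thus $\|\Gamma-cI\|\le c$, and so
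$$\sqrt{V_{t-1}}\ge\|x+crz\|-c|r|\sqrt\rho .$$
Define $v\ge0$ by $v^2=(\|x\|^2+cr^2)/(1+c\rho)$. Using $2v|r|\sqrt\rho\le\rho v^2+r^2$, we get
$$\big(v+c|r|\sqrt\rho\big)^2\le\|x\|^2+2cr^2+c^2r^2\rho=\|x+crz\|^2 .$$
Therefore $V_{t-1}\ge v^2\ge V_t/(1+c\rho)$.

Since $V_0\le\lambda$ and $CF_{s\to T}\le2V_s+2V_T$, the product bound follows. The determinant form follows from $\prod_t(1+\rho_t)=\det(I+A_T/\lambda)$. This proves the theorem.

For the corollary, put $\Delta=\ln\det(I+A_T/\lambda)$. Since $\operatorname{Tr}A_T\le T$,
$$\Delta\le\gamma\ln\Big(1+\frac T{\gamma\lambda}\Big)+\frac{\tau_\gamma(G_T)}\lambda\le2\gamma L .$$
Also $\ln(1+c_t\rho_t)\le c_t\ln(1+\rho_t)$ and $0\le c_t-1\le\mathcal E_{t-1}/(2\lambda)$. The numbers $\rho_t$ are deterministic, and $\mathbb E\,\mathcal E_t\le\varepsilon$ by Lemma II.2(a). Markov's inequality gives, with probability at least $0.9$,
$$\sum_t\ln(1+c_t\rho_t)\le\Big(1+\frac{5\varepsilon}\lambda\Big)\Delta\le\gamma\ln\Big(1+\frac T{\gamma\lambda}\Big)+\frac{11\gamma}D .$$
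Finally, $11\gamma/D<\ln(5/4)$. $\blacksquare$

### F. Proof of Theorem V.5

Write $S_t=N_{t-1}+g_tg_t^\top$. Let $\alpha_t\ge\beta_t$ now denote its $k$th and $(k+1)$st eigenvalues, and let $v_i$ denote its eigenvectors. Then
$$N_t=S_t+\Xi_t,\qquad \Xi_t=\xi_t\big(v_kv_k^\top-v_{k+1}v_{k+1}^\top\big).$$
Here $\xi_t=0$ if $\beta_t=0$. Otherwise $\xi_t=-\alpha_t$ with probability $\beta_t/(\alpha_t+\beta_t)$, and $\xi_t=\beta_t$ with the remaining probability. Conditionally on the earlier draws,
$$\mathbb E\xi_t=0,\qquad\mathbb E\xi_t^2=\alpha_t\beta_t,\qquad\mathbb E|\xi_t|\le2\beta_t.\tag{9}$$
We use Ville's inequality: a nonnegative supermartingale that starts at $x$ ever exceeds $a$ with probability at most $x/a$.

**Stability.** Set
$$W_t=e_t^\top(\lambda I+N_t)e_t,\qquad \Delta_t=\det(I+N_t/\lambda),\qquad P=P_{t-1},\qquad\phi=g_t^\top Pe_{t-1}.$$
Equation (8) gives $Pe_t=Pe_{t-1}$ and
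$$\lambda\|e_t\|^2\le\lambda\|e_{t-1}\|^2-2r_t(r_t-\phi).\tag{10}$$
Both $e_t$ and $\Delta_t$ are determined before the draw at step $t$. Also $N_{t-1}e_t=N_{t-1}e_{t-1}$. By (9) and (10),
$$\mathbb E[W_t\mid\text{past}]\le W_{t-1}-r_t^2+2r_t\phi\le W_{t-1}+\phi^2\le(1+\rho)W_{t-1}.$$
The last step is Cauchy–Schwarz, with $\rho=(Pg_t)^\top(\lambda I+N_{t-1})^{-1}Pg_t$.

The matrix $PS_tP$ has rank at most $k$. Its ordered eigenvalues are at most the top $k$ eigenvalues of $S_t$, and merging only increases these. Hence
$$\Delta_t\ge\det(I+PS_tP/\lambda)=(1+\rho)\Delta_{t-1}.$$
So $W_t/\Delta_t$ is a nonnegative supermartingale whose initial value is at most $\lambda$.

Since $\operatorname{Tr}N_t=\operatorname{Tr}A_t\le T$, we have $\Delta_t\le(1+T/(k\lambda))^k$. With probability at least $0.9$, every $t\le T$ therefore satisfies $\|e_t\|^2\le10(1+T/(k\lambda))^k$. The forgetting bound follows from $F_T\le4\max_t\|e_t\|^2$.

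**Accuracy.** Fix any time $T$. Let $(a_i,u_i)$ be the eigenpairs of $A_T$ in decreasing order, let $\Pi$ project onto the orthogonal complement of $u_1,\dots,u_k$, and put $\tau=\tau_k(G_T)$. Then
$$X_t=\operatorname{Tr}(\Pi N_t)+\sum_{t<s\le T}\|\Pi g_s\|^2$$
is a nonnegative martingale. It satisfies $X_0=\tau$ and $\operatorname{Tr}(\Pi S_t)\le X_{t-1}$.

Fix $i\le k$ with $a:=a_i>0$. Since $R_TN_T=0$ and $N_T-A_T=\sum_t\Xi_t$,
$$\|R_Tu_i\|\le\min\Big\{1,\ \frac1a\Big\|\sum_t\Xi_tu_i\Big\|\Big\}.$$
Let $\nu$ be the first $t\ge0$ with $X_t>a$, so that $\Pr(\nu\le T)\le\tau/a$. Stop the sum at $\nu$, and split it according to whether $\alpha_t\le a$ or $\alpha_t>a$. These conditions are known before the draw.

Bound the first part in mean square, using orthogonality of martingale differences, and the second part in mean norm. Then (9) and the inequality $\min\{1,(x+y)^2\}\le2x^2+2y$ for $x,y\ge0$ give
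$$\mathbb E\|R_Tu_i\|^2\le\frac\tau a+\frac{4J}{a^2},\qquad J=\mathbb E\sum_{t\le\nu\wedge T}\beta_t\min\{\alpha_t,a\}.\tag{11}$$
We bound $J$ by separating the steps with $\beta_t>0$ into two types.

*Steps with $\alpha_t\ge4X_{t-1}$.* Here $\sum_{j\le k}\|\Pi v_j\|^2\le X_{t-1}/\alpha_t\le1/4$. Also $\sum_{j\le k+1}\|\Pi v_j\|^2\ge1$, because $I-\Pi$ has rank $k$. Hence
$$\|\Pi v_{k+1}\|^2-\|\Pi v_k\|^2\ge1/2 .$$
With conditional probability at least $\beta_t/(2\alpha_t)$, the martingale $X$ therefore jumps up by some $y\ge\alpha_t/2$.

Consider the concave function $\varphi(x)=x/(a+x)$. For $0\le x\le a$ and such a jump,
$$\varphi(x)+\varphi'(x)y-\varphi(x+y)=\frac{ay^2}{(a+x)^2(a+x+y)}\ge\frac{\alpha_t\min\{\alpha_t,a\}}{40a^2}.$$
So this step decreases $\varphi(X)$ in conditional mean by at least $\beta_t\min\{\alpha_t,a\}/(80a^2)$. No step increases it in conditional mean, and the total expected decrease is at most $\varphi(\tau)\le\tau/a$. These steps contribute at most $80a\tau$ to $J$.

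*Steps with $\alpha_t<4X_{t-1}$.* Let $X^*=\min\{a,\max_tX_t\}$. Along each sample path, consider
$$\sum_{j\le k}\min\{\sigma_j(N_t),\,8X^*\}^2 .$$
This quantity is nondecreasing in $t$ and is at most $64k(X^*)^2$. A step of the present type with $t\le\nu$ has $\alpha_t+\beta_t\le8X^*$, so it increases the quantity by at least $(\alpha_t+\beta_t)^2-\alpha_t^2\ge2\alpha_t\beta_t$.

By Ville's inequality,
$$\mathbb E(X^*)^2\le\int_0^a2x\cdot\frac\tau x\,dx=2a\tau .$$
These steps therefore contribute at most $64ka\tau$ to $J$.

Thus $J\le144ka\tau$, and (11) gives $a_i\,\mathbb E\|R_Tu_i\|^2\le577k\tau$. Summing over the eigenvectors,
$$\mathbb E\,\mathcal E_T\le\tau+577k^2\tau\le600k^2\tau.\qquad\blacksquare$$

### G. Proof of Proposition V.7

Since $\operatorname{range}P_t\subseteq\operatorname{range}Z_t$, we have $P_t(Z_t^\top)^\dagger b_t=P_t(w^\star-w_0)$. Correction (5) therefore replaces $e_t$ by $R_te_t$, which does not increase its norm.

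Inequality (10) holds for any memory, and after the correction it has $\phi=0$. So training does not increase the norm either, and $\|e_t\|\le1$.

For $s\le t$, the corrected iterate satisfies
$$|g_s^\top e_t|=|(R_tg_s)^\top e_t|\le\sqrt{\mathcal E_t}.$$
Applying this at $t=s$ and at $t=T$ gives $CF_{s\to T}\le2\mathcal E_s+2\mathcal E_T$. $\blacksquare$
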